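\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\E}{\mathfrak{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\rG}{\varrho_G}
\newcommand{\br}{\bm{r}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\rt}{\tilde{\bm{r}}}
\newcommand{\rh}{\hat{\bm{r}}}
\newcommand{\lev}{\mathrm{lev}_{\le 1}}
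\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\maximize}{maximize}

\begin{document}

\title{A Short Convergence Proof for Sum-Rate Maximization Using Subgradient Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kuroda and Cavalcante that a subgradient projection algorithm maximizes the weighted sum-rate under a convex nonlinear spectral radius constraint. The original proof invokes the theory of the hybrid steepest descent method for quasi-shrinking mappings. That theory and its closest alternatives first show that the iterates become feasible, and then show that they become optimal. We obtain both conclusions at once by adding two elementary inequalities, whose sum involves a quadratic penalty function. The required properties of the spectral radius are also proved directly. The theorem is recovered at full strength, with an explicit threshold for the parameter that it requires to be large.
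\end{abstract}

\section{Introduction}
Choosing transmit powers to maximize a weighted sum of user rates is a basic task in wireless resource allocation, and it is NP-hard without further structure \cite{luo}. Cavalcante, Piotrowski, and Sta\'nczak \cite{cps} described the achievable rates through the spectral radius of a nonlinear mapping and found conditions under which these rates form a convex set. Kuroda and Cavalcante \cite{kc} then designed an algorithm for the convex case and proved that it reaches the global optimum \cite[Theorem~III.1]{kc}. Each iteration consists of a subgradient projection, a clipping operation, and a step in a fixed direction. The theory behind their proof is considerably heavier than these operations, and this study shows that it can be dispensed with.

\subsection{The sum-rate maximization problem and the challenge in proving convergence}
For users $\mathcal{N}:=\{1,\ldots,N\}$ with weights $\bw\in\R_{++}^N$, the problem of interest is
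\begin{align}
\label{eq.R}\tag{R}
\maximize_{\br\in\mathcal{R}}~\bw\T\br,
\end{align}
where
\begin{align*}
\mathcal{R}&:=\{\br\in\R_+^N\mid \rG(\E(\br))\le1\},\\
\E(\br)&:=(\exp(r_n)-1)_{n\in\mathcal{N}}.
\end{align*}
The mapping $G$ encodes the interference and the power constraint, and $\rG$ is its spectral radius function (Definition~\ref{def.rho}). Appendix~\ref{app.power} recalls the link to transmit powers.

The iterates of the algorithm in \cite{kc} need not lie in $\mathcal{R}$. An infeasible iterate can have a sum-rate above the optimal value, in which case a step along $\bw$ can move it away from the solutions. Moreover, the objective is linear and the step-sizes need not be square-summable, so one can use neither strong convexity nor summability of the errors. In \cite{kc}, these issues are delegated to the convergence theory of the hybrid steepest descent (HSD) method \cite{yo}.

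\subsection{Main contributions}
Our main objective is a direct proof of \cite[Theorem~III.1]{kc}, restated as Theorem~\ref{thm.main}. We follow a single quantity, the squared distance from the clipped iterate to the solution set. In one iteration, it decreases by at least the step-size times a penalized optimality gap. If the penalty is strong enough, this gap can be small or negative only near the solution set. Hence every late iteration either ends near the solution set or makes progress proportional to the step-size. This argument, given in Sect.~\ref{sect.convergence}, needs no separate proof of feasibility.

Our second objective is to make the proof self-contained. Sects.~\ref{sect.rho} and \ref{sect.reform} derive what is needed about $\rG$ from a comparison of two eigenvectors. They also give an explicit box containing $\mathcal{R}$, which replaces the proof by contradiction in \cite[Lemma~III.3]{kc}. Beyond elementary analysis, we use only the two textbook facts in Sect.~\ref{sect.facts}.

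\subsection{Relation to existing studies}
\subsubsection*{Existing convergence proofs}
The result of Yamada and Ogura \cite{yo} used in \cite{kc} has three stages (see also the account in \cite{cgrz}):
\begin{enumerate}
\item[(a)] the projection steps are shown to be \emph{quasi-shrinking}, i.e., to make uniform progress away from the feasible set;
\item[(b)] a nonlinear scalar recursion shows that the distance to the feasible set vanishes; and
\item[(c)] a second limiting argument shows that the distance to the solution set vanishes.
\end{enumerate}
The framework of Helou Neto and De Pierro \cite{hd} is the closest alternative known to us. It has the same three stages, in its Proposition~3.4, Proposition~2.1, and Theorem~2.5 (see the restatements in \cite{ohc}). The bilevel analysis of Helou and Sim\~oes \cite[Propositions~2 and 3]{hs} likewise separates (b) from (c). The method in \cite{cgrz} assumes strong monotonicity, which excludes a linear objective. Our proof omits (a) and (b), and what remains is about as long as the classical analysis of the unconstrained subgradient method.

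\subsubsection*{Origins of the ingredients}
The estimate \eqref{eq.A} for a subgradient projection is due to Polyak \cite{polyak}. The alternative between being near the solution set and making progress is the classical argument for diminishing step-sizes \cite[Ch.~2]{shor}. The objective is also evaluated after the gradient step, as in \eqref{eq.B}, in \cite{hs}. One-step inequalities containing the squared constraint violation appear in \cite{nedic,nn}, where they are combined with an error bound for the constraints. Objectives with a varying penalty weight are standard in bilevel optimization \cite{cabot,solodov}. Our contribution is to apply the classical alternative to the level sets of the penalized gap, which handles feasibility and optimality together.

\subsubsection*{Nonlinear Perron--Frobenius theory}
Monotonicity and continuity of $\rG$ are known from \cite[Proposition~2]{cps}. We reprove them with the standard fixed point and scaling arguments of nonlinear Perron--Frobenius theory \cite{ln}. The convex extension in Lemma~\ref{lem.h}(i), including its short proof, follows \cite[Lemma~III.1]{kc}.

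\section{Mathematical preliminaries}
\subsection{Notation and definitions}
We write $\R_+:=[0,\infty)$, $\R_{++}:=(0,\infty)$, and $[x]_+:=\max\{x,0\}$. For vectors, both $[\,\cdot\,]_+$ and $\le$ act on each coordinate. The $n$th standard basis vector is $\bm{e}_n$, the Euclidean distance from $\bm{x}$ to a set $C$ is $d_2(\bm{x},C)$, and $\lev(h):=\{\bm{x}\in\R^N\mid h(\bm{x})\le1\}$.

A mapping $G$ on $\R_+^N$ with nonnegative values is \emph{positively homogeneous} if $G(\alpha\bp)=\alpha G(\bp)$ for all $\alpha>0$, and \emph{order-preserving} if $\bp\le\bq$ implies $G(\bp)\le G(\bq)$. As in \cite{kc}, a continuous mapping with both properties is called \emph{PHOC}. The $n$th coordinate of $G$ is denoted by $G_n$.

\begin{definition}
\label{def.rho}
Let $G\colon\R_+^N\to\R_+^N$ be PHOC and $\bs\in\R_+^N$. We call $\lambda\in\R_+$ an \emph{eigenvalue} of $\diag(\bs)G$, with \emph{eigenvector} $\bp\in\R_+^N\setminus\{\bm{0}\}$, if
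\begin{align}
\label{eq.eig}
(\forall n\in\mathcal{N})\quad s_nG_n(\bp)=\lambda p_n.
\end{align}
The supremum of these eigenvalues is denoted by $\rG(\bs)$.
\end{definition}

\subsection{Convex analysis and fixed point theory}
\label{sect.facts}
For a convex function $h\colon\R^N\to\R$, the set $\partial h(\bm{x})$ of \emph{subgradients} at $\bm{x}$ consists of the vectors $\bg$ such that $h(\bm{y})\ge h(\bm{x})+\bg\T(\bm{y}-\bm{x})$ for all $\bm{y}\in\R^N$.

\begin{fact}[{\cite[Theorems~10.1, 23.4, and 24.7]{rock}}]
\label{fact.convex}
A convex function $h\colon\R^N\to\R$ is continuous and has a subgradient at every point. Its subgradients at the points of any bounded set form a bounded set.
\end{fact}

\begin{fact}[Brouwer's fixed point theorem]
\label{fact.brouwer}
Every continuous mapping of the simplex $\Delta:=\{\bp\in\R_+^N\mid\sum_np_n=1\}$ into itself has a fixed point.
\end{fact}

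\subsection{Nonlinear spectral radius functions}
\label{sect.rho}
Only the following property of the interference model is used.

\begin{assumption}
\label{asmp.G}
The mapping $G\colon\R_+^N\to\R_+^N$ is PHOC, and $G(\bp)\in\R_{++}^N$ whenever $\bp\ne\bm{0}$.
\end{assumption}

\begin{example}
\label{ex.model}
The mappings admitted in \cite[Assumption~III.1]{kc} are continuous and of the form
\begin{align*}
G_n(\bp)=\inf_{y\in\mathcal{Y}_n}\bigl(\phi_{n,y}(\bp)+\sigma_{n,y}\|\bp\|\bigr).
\end{align*}
Here $\mathcal{Y}_n\neq\varnothing$, the functions $\phi_{n,y}$ are PHOC, $\inf_y\sigma_{n,y}>0$, and the norm $\|\cdot\|$ is order-preserving on $\R_+^N$. Positive homogeneity and order preservation pass to the infimum, and $G_n(\bp)\ge\|\bp\|\inf_y\sigma_{n,y}$. Hence all these mappings satisfy Assumption~\ref{asmp.G}.
\end{example}

\begin{lemma}
\label{lem.rho}
Under Assumption~\ref{asmp.G}, $\diag(\bs)G$ has exactly one eigenvalue for every $\bs\in\R_+^N$. Moreover, $\rG$ is order-preserving and continuous on $\R_+^N$.
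\end{lemma}
\begin{proof}
\emph{Existence.} If $\bs=\bm{0}$, every point of $\Delta$ is an eigenvector with eigenvalue $0$. Otherwise, Fact~\ref{fact.brouwer} applied to $\bp\mapsto\diag(\bs)G(\bp)/(\bs\T G(\bp))$ gives an eigenvector in $\Delta$.

\emph{Uniqueness and order.} Let $\bs\le\bs'$, and let $(\lambda,\bp)$ and $(\lambda',\bq)$ be eigenpairs for $\bs$ and $\bs'$, respectively. It suffices to show $\lambda\le\lambda'$, since the case $\bs=\bs'$ then gives uniqueness. We may assume $\lambda>0$. By \eqref{eq.eig} and $G(\bq)\in\R_{++}^N$, we have $p_n>0\Rightarrow s_n'\ge s_n>0\Rightarrow q_n>0$. We can therefore rescale $\bp$ so that $\bp\le\bq$ and $p_n=q_n>0$ for some $n$. For this $n$,
\begin{align*}
\lambda q_n=s_nG_n(\bp)\le s_n'G_n(\bq)=\lambda'q_n.
\end{align*}

\emph{Continuity.} Let $\bs_j\to\bs$, with eigenvectors $\bp_j\in\Delta$. Summing \eqref{eq.eig} over $n$ gives $\rG(\bs_j)=\bs_j\T G(\bp_j)$, so the pairs $(\rG(\bs_j),\bp_j)$ are bounded. Each of their cluster points is an eigenpair for $\bs$. By uniqueness, $\rG(\bs_j)\to\rG(\bs)$.
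\end{proof}

\section{Proposed proof}
Sect.~\ref{sect.reform} sets up the function on which the algorithm operates, and Sect.~\ref{sect.convergence} proves convergence. The convexity hypothesis is that of \cite[Assumption~III.2]{kc}.

\begin{assumption}
\label{asmp.convex}
Assumption~\ref{asmp.G} holds, and $\rG\circ\E$ is convex on $\R_{++}^N$.
\end{assumption}

\subsection{Extension of the constraint to the Euclidean space}
\label{sect.reform}
Define
\begin{align*}
h&\colon\R^N\to\R_+\colon\br\mapsto\rG(\E([\br]_+)),\\
b_0&:=\max_{n\in\mathcal{N}}\log\bigl(1+1/G_n(\bm{e}_n)\bigr).
\end{align*}
Then $h(\bm{0})=0$ and $\mathcal{R}=\R_+^N\cap\lev(h)$. The function $h$ is called $h_{G,\E}$ in \cite{kc}.

\begin{lemma}
\label{lem.h}
Under Assumption~\ref{asmp.convex}:
\begin{enumerate}
\item[(i)] $h$ is convex on $\R^N$; and
\item[(ii)] $\mathcal{R}\subset[0,b_0]^N$.
\end{enumerate}
\end{lemma}
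\begin{proof}
(i) By Lemma~\ref{lem.rho}, $\rG\circ\E$ is order-preserving and continuous. Continuity extends its convexity to $\R_+^N$. Applying $\rG\circ\E$ to both sides of
\begin{align*}
[\alpha\bm{x}+(1-\alpha)\bm{y}]_+\le\alpha[\bm{x}]_++(1-\alpha)[\bm{y}]_+,\quad\alpha\in(0,1),
\end{align*}
and using convexity on the right proves the claim.

(ii) Let $\br\in\mathcal{R}$ and $\bs:=\E(\br)$. The vector $\bm{e}_n$ is an eigenvector of $\diag(s_n\bm{e}_n)G$ with eigenvalue $s_nG_n(\bm{e}_n)$. By Lemma~\ref{lem.rho}, $s_nG_n(\bm{e}_n)=\rG(s_n\bm{e}_n)\le\rG(\bs)\le1$, so $r_n\le b_0$.
\end{proof}

\subsection{The algorithm and its convergence}
\label{sect.convergence}
Fix $b>0$ and let $\K:=[0,b]^N$. The projection $P_\K$ clips each coordinate to $[0,b]$, so it does not increase the distance to any point of $\K$. For $k=1,2,\ldots$, the algorithm of \cite{kc} picks any $\bg_k\in\partial h(\br_k)$ and computes
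\begin{align}
\label{eq.alg}
\left\lfloor
\begin{aligned}
&\rh_k:=\begin{cases}
\br_k-\dfrac{h(\br_k)-1}{\|\bg_k\|_2^2}\,\bg_k,&\text{if }h(\br_k)>1;\\
\br_k,&\text{otherwise},
\end{cases}\\
&\rt_k:=P_\K(\rh_k),\\
&\br_{k+1}:=\rt_k+\mu_k\bw.
\end{aligned}\right.
\end{align}
These steps are well defined under Assumption~\ref{asmp.convex}. Indeed, $\bg_k$ exists by Lemma~\ref{lem.h}(i) and Fact~\ref{fact.convex}, and $\bg_k=\bm{0}$ implies $h(\br_k)\le h(\bm{0})=0$.

The set $\K\cap\lev(h)$ is compact and contains $\bm{0}$. Let $v$ be the maximum of $\bw\T\br$ over this set, and let $\Omega$ be the nonempty compact set of maximizers.

\begin{theorem}[{\cite[Theorem~III.1]{kc}}, with an explicit threshold]
\label{thm.main}
Suppose that Assumption~\ref{asmp.convex} holds. Let $\bw,\br_1\in\R_{++}^N$ and $b>0$, and let the step-sizes $\mu_k>0$ satisfy $\mu_k\to0$ and $\sum_k\mu_k=\infty$. Then every sequence generated by \eqref{eq.alg} satisfies:
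\begin{enumerate}
\item[(i)] $d_2(\br_k,\Omega)\to0$;
\item[(ii)] $\br_k\in\R_{++}^N$ for every $k$;
\item[(iii)] $d_2(\br_k,\mathcal{R})\to0$; and
\item[(iv)] if $b\ge b_0$, then $\bw\T\br_k\to\max_{\br\in\mathcal{R}}\bw\T\br$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Write $D(\br):=d_2(\br,\Omega)^2$ and $\theta(\br):=[h(\br)-1]_+$. The sequence $(\br_k)$ is bounded because $\rt_k\in\K$ and $\mu_k\to0$. By Fact~\ref{fact.convex}, there is $c>0$ with $c\|\bg_k\|_2^2\le1$ for all $k$.

\emph{Step 1: two inequalities.} Let $\bz\in\Omega$. If $\theta(\br_k)>0$, then $\bg_k\T(\br_k-\bz)\ge h(\br_k)-h(\bz)\ge\theta(\br_k)$, and expanding the square gives
\begin{align*}
\|\rh_k-\bz\|_2^2\le\|\br_k-\bz\|_2^2-\theta(\br_k)^2/\|\bg_k\|_2^2.
\end{align*}
If $\theta(\br_k)=0$, then $\rh_k=\br_k$. In both cases, clipping and minimizing over $\bz$ yield
\begin{align}
\label{eq.A}
D(\rt_k)\le D(\br_k)-c\,\theta(\br_k)^2.
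\end{align}
Next, $\rt_k=\br_{k+1}-\mu_k\bw$ and $\bw\T\bz=v$ give
\begin{align*}
\|\rt_k-\bz\|_2^2\ge\|\br_{k+1}-\bz\|_2^2+2\mu_k(v-\bw\T\br_{k+1}),
\end{align*}
and minimizing over $\bz$ yields
\begin{align}
\label{eq.B}
D(\br_{k+1})\le D(\rt_k)-2\mu_k(v-\bw\T\br_{k+1}).
\end{align}
For $t>0$, define the penalized gap
\begin{align*}
Q_t(\br):=2(v-\bw\T\br)+(c/t)\,\theta(\br)^2.
\end{align*}
Adding \eqref{eq.B} to \eqref{eq.A} at index $k+1$, we obtain
\begin{align}
\label{eq.descent}
\mu_k\le t~\Rightarrow~D(\rt_{k+1})\le D(\rt_k)-\mu_kQ_t(\br_{k+1}).
\end{align}

\emph{Step 2: choice of the penalty.} The compact sets
\begin{align*}
\Omega_t:=\{\br\in\R^N\mid d_2(\br,\K)\le t\|\bw\|_2,~Q_t(\br)\le t\}
\end{align*}
shrink as $t$ decreases. If $\br$ lies in all of them, then letting $t\downarrow0$ gives $\br\in\K$, $\theta(\br)=0$, and $\bw\T\br\ge v$, so $\br\in\Omega$. Fix $\varepsilon>0$. The nested compact sets $\{\br\in\Omega_t\mid D(\br)\ge\varepsilon\}$ thus have empty intersection, so one of them is empty. We fix such a $t$, so that $D<\varepsilon$ on $\Omega_t$.

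\emph{Step 3: conclusion.} Choose $m$ such that $\mu_k\le t$ for all $k\ge m$, and let $k\ge m$. If $\br_{k+1}\in\Omega_t$, then $D(\rt_{k+1})<\varepsilon$ by \eqref{eq.A}. If not, then $Q_t(\br_{k+1})>t$, because $d_2(\br_{k+1},\K)\le\mu_k\|\bw\|_2\le t\|\bw\|_2$. In view of \eqref{eq.descent}, both cases give
\begin{align*}
D(\rt_{k+1})\le\max\{\varepsilon,\,D(\rt_k)-t\mu_k\}.
\end{align*}
By induction,
\begin{align*}
D(\rt_{k+1})\le\max\Bigl\{\varepsilon,\,D(\rt_m)-t\sum_{j=m}^k\mu_j\Bigr\},
\end{align*}
and the right-hand side equals $\varepsilon$ for all large $k$. Hence $D(\rt_k)\to0$, and (i) follows from $\br_{k+1}-\rt_k\to\bm{0}$.

(ii) We have $\br_1\in\R_{++}^N$ and $\br_{k+1}\ge\mu_k\bw\in\R_{++}^N$.

(iii) This follows from (i) because $\Omega\subset\mathcal{R}$.

(iv) By (i), $|\bw\T\br_k-v|\le\|\bw\|_2\,d_2(\br_k,\Omega)\to0$. If $b\ge b_0$, then $\K\cap\lev(h)=\mathcal{R}$ by Lemma~\ref{lem.h}(ii), so $v$ is the optimal value of Problem~\eqref{eq.R}.
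\end{proof}

\begin{remark}[Scope of Theorem~\ref{thm.main}]
By Example~\ref{ex.model}, the hypotheses of \cite[Theorem~III.1]{kc} imply ours. Items (i)--(iii) hold for every $b>0$, the maximizer need not be unique, and the step-sizes need be neither monotone nor square-summable. Since the subgradients are arbitrary, the eigenvector-based subgradients of \cite[Algorithm~1]{kc} are covered.
\end{remark}

\section{Summary}
We have reproved the convergence theorem of \cite{kc} without the theory of the HSD method. The estimates for the projection steps and the ascent step add up to a descent inequality for a penalized gap, whose level sets shrink to the solution set. A single recursion then gives optimality, and feasibility follows as a consequence.

The two appendices are not used in this proof. They show that the same tools also cover the formulations in terms of transmit powers and of signal-to-interference-plus-noise ratios (SINRs).

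\appendices
\section{Relation to the problem over transmit powers}
\label{app.power}
In Example~\ref{ex.model}, let $f_n(\bp):=\inf_{y\in\mathcal{Y}_n}(\phi_{n,y}(\bp)+\sigma_{n,y})$. The underlying power control problem is
\begin{align}
\label{eq.P}\tag{P}
\maximize_{\bp\in\R_+^N,~\|\bp\|\le1}~\sum_{n\in\mathcal{N}}w_n\log\bigl(1+p_n/f_n(\bp)\bigr).
\end{align}
The next result is known from \cite{cps}.

\begin{proposition}
Problems \eqref{eq.P} and \eqref{eq.R} have the same optimal value.
\end{proposition}
\begin{proof}
The power vector $\bm{0}$ gives the rate vector $\bm{0}\in\mathcal{R}$. If $0<\|\bp\|\le1$, then $G_n(\bp)\le f_n(\bp)$, so $p_n/f_n(\bp)\le s_n':=p_n/G_n(\bp)$. Since $\diag(\bs')G(\bp)=\bp$, Lemma~\ref{lem.rho} gives $\rG(\bs')=1$ and shows that the rate vector of $\bp$ lies in $\mathcal{R}$.

Conversely, let $\br\in\mathcal{R}$ and $\bs:=\E(\br)$. Take an eigenvector $\bp$ of $\diag(\bs)G$ with $\|\bp\|=1$. Then $s_nf_n(\bp)=s_nG_n(\bp)=\rG(\bs)p_n\le p_n$, so the rate vector of $\bp$ is at least $\br$.
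\end{proof}

For $\bp=\bm{e}_n/\|\bm{e}_n\|$, we have $p_n/f_n(\bp)=1/G_n(\bm{e}_n)$. Thus $b_0$ is the largest rate of a user transmitting alone at full power.

\section{General convex costs}
\label{app.general}
The Supplemental Material of \cite{kc} applies the HSD method to the SINR formulation, whose cost is convex but nonlinear. Our proof covers such costs after one change. Results of the following type are known from \cite{yo,hd}.

\begin{proposition}
Let $h,\Theta\colon\R^N\to\R$ be convex, and let $\K$ be a compact convex set that meets $\lev(h)$. Let $\Omega$ be the set of minimizers of $\Theta$ over $\K\cap\lev(h)$. In \eqref{eq.alg}, let $P_\K$ be the Euclidean projection onto $\K$, and replace the last line by $\br_{k+1}:=\rt_k-\mu_k\bm{u}_k$ with $\bm{u}_k\in\partial\Theta(\rt_k)$. Then $d_2(\br_k,\Omega)\to0$ for any $\br_1\in\R^N$ and any step-sizes as in Theorem~\ref{thm.main}.
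\end{proposition}
\begin{proof}
The iteration is well defined because $\lev(h)\ne\varnothing$. By Fact~\ref{fact.convex}, $(\bm{u}_k)$ is bounded, and hence so is $(\br_k)$. Inequality \eqref{eq.A} holds as before, since $P_\K$ does not increase distances to points of $\K$.

Let $M$ bound the norms of the subgradients of $\Theta$ at all points $\br_k$ and $\rt_k$, and let $\Theta^\star$ be the value of $\Theta$ on $\Omega$. For $\bz\in\Omega$, the subgradient inequalities at $\rt_k$ and $\br_{k+1}$ give
\begin{align*}
\bm{u}_k\T(\rt_k-\bz)\ge\Theta(\rt_k)-\Theta^\star\ge\Theta(\br_{k+1})-\Theta^\star-\mu_kM^2.
\end{align*}
Expanding $\|\rt_k-\mu_k\bm{u}_k-\bz\|_2^2$, we obtain in place of \eqref{eq.B}
\begin{align*}
D(\br_{k+1})\le D(\rt_k)-2\mu_k(\Theta(\br_{k+1})-\Theta^\star)+3\mu_k^2M^2.
\end{align*}
Hence \eqref{eq.descent} holds with
\begin{align*}
Q_t(\br):=2(\Theta(\br)-\Theta^\star)-3tM^2+(c/t)\,\theta(\br)^2,
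\end{align*}
which is again nonincreasing in $t$. Steps 2 and 3 now apply with $M$ in place of $\|\bw\|_2$ and $\Theta(\br)\le\Theta^\star$ in place of $\bw\T\br\ge v$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{luo} Z.-Q.~Luo and S.~Zhang, ``Dynamic spectrum management: Complexity and duality,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~2, no.~1, pp.~57--73, 2008.

\bibitem{cps} R.~L.~G.~Cavalcante, T.~Piotrowski, and S.~Sta\'nczak, ``Cellular, cell-less, and everything in between: A unified framework for utility region analysis in wireless networks,'' arXiv:2507.23707, 2025.

\bibitem{kc} H.~Kuroda and R.~L.~G.~Cavalcante, ``Sum-rate maximization via convex optimization using subgradient projections onto nonlinear spectral radius constraint sets,'' arXiv:2602.21592, 2026.

\bibitem{yo} I.~Yamada and N.~Ogura, ``Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings,'' \emph{Numer. Funct. Anal. Optim.}, vol.~25, no.~7--8, pp.~619--655, 2004.

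\bibitem{cgrz} A.~Cegielski, A.~Gibali, S.~Reich, and R.~Zalas, ``An algorithm for solving the variational inequality problem over the fixed point set of a quasi-nonexpansive operator in Euclidean space,'' arXiv:1304.0690, 2013.

\bibitem{hd} E.~S.~Helou Neto and \'A.~R.~De Pierro, ``Incremental subgradients for constrained convex optimization: A unified framework and new methods,'' \emph{SIAM J. Optim.}, vol.~20, no.~3, pp.~1547--1572, 2009.

\bibitem{ohc} R.~M.~de Oliveira, E.~S.~Helou, and E.~F.~Costa, ``String-averaging incremental subgradients for constrained convex optimization with applications to reconstruction of tomographic images,'' arXiv:1610.05823, 2016.

\bibitem{hs} E.~S.~Helou and L.~E.~A.~Sim\~oes, ``$\epsilon$-subgradient algorithms for bilevel convex optimization,'' arXiv:1703.02648, 2017.

\bibitem{polyak} B.~T.~Polyak, ``Minimization of unsmooth functionals,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~9, no.~3, pp.~14--29, 1969.

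\bibitem{shor} N.~Z.~Shor, \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.

\bibitem{nedic} A.~Nedi\'c, ``Random algorithms for convex minimization problems,'' \emph{Math. Program.}, vol.~129, no.~2, pp.~225--253, 2011.

\bibitem{nn} A.~Nedi\'c and I.~Necoara, ``Random minibatch subgradient algorithms for convex problems with functional constraints,'' arXiv:1903.02117, 2019.

\bibitem{cabot} A.~Cabot, ``Proximal point algorithm controlled by a slowly vanishing term: Applications to hierarchical minimization,'' \emph{SIAM J. Optim.}, vol.~15, no.~2, pp.~555--572, 2005.

\bibitem{solodov} M.~Solodov, ``An explicit descent method for bilevel convex optimization,'' \emph{J. Convex Anal.}, vol.~14, no.~2, pp.~227--237, 2007.

\bibitem{ln} B.~Lemmens and R.~Nussbaum, \emph{Nonlinear Perron--Frobenius Theory}. Cambridge Univ. Press, 2012.

\bibitem{rock} R.~T.~Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
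\end{thebibliography}

\end{document}
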